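\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\T}{^{\mathsf{T}}}

\title{\LARGE \bf
Whole-Sequence Convergence of a Modified Augmented Lagrangian Method for Continuous Problems with Inconsistent Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The Modified Augmented Lagrangian Method (MALM) minimizes objectives that contain large quadratic penalties of inconsistent constraints. Its global convergence theorem, due to Neuenhofen and Kerrigan, requires smooth data, affine inequality constraints and exactly solved sub-problems. We show that even then the iterates may fail to converge, and that a vanishing Tikhonov term removes this failure. For every problem with continuous data and almost every center of that term, bounded iterates converge as a whole sequence to a local minimizer of the unperturbed problem. The inequality constraints may be non-convex, and sub-problems need only be minimized inexactly over balls of any fixed radius. No constraint qualification or Kurdyka--\L{}ojasiewicz inequality is used. For smooth semi-algebraic data, approximate critical points of the sub-problems suffice. For globally solved sub-problems and a given quadratic growth constant, we also determine exactly which constant penalty parameters guarantee convergence.
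\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
We study the convergence of MALM \cite{NK} on the \textit{quadratic penalty program}
\begin{align*}
\min_{x\in\cB}\ \Phi(x)&:=f(x)+\frac{1}{2\omega}\|c(x)\|^2\,,\tag{QPP}\label{eq:QPP}\\
\cB&:=\{x\in\R^n \mid g(x)\geq 0\}\,.
\end{align*}
Throughout, $f:\R^n\to\R$, $c:\R^n\to\R^m$ and $g:\R^n\to\R^p$ are continuous, $\cB$ is non-empty, $\omega>0$ is given, and the norm is Euclidean. The system $c(x)=0$ need not have a solution in $\cB$.

\subsubsection{Optimality Conditions}
For $C^1$ data, $x\in\cB$ is a \textit{critical point} if
\[
\nabla\Phi(x)=\nabla g(x)\,\eta\,,\qquad \eta\geq0\,,\qquad \eta\T g(x)=0
\]
for some $\eta\in\R^p$. The multiplier associated with $c$ is $\lambda=-c(x)/\omega$. A local minimizer is critical if $g$ is affine or if $g$ satisfies the Mangasarian--Fromovitz constraint qualification (MFCQ) there.

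\subsubsection{Meaning of Convergence}
We say that a method converges if its whole sequence of iterates has a limit. Limits of subsequences are called \textit{limit points}.

\subsection{Motivation}

\subsubsection{The Known Convergence Theorem}
Theorem~1 of \cite{NK} asserts that bounded iterates of MALM converge to a critical point. It assumes that $f,c$ are $C^2$, that $g$ is affine, that the initial penalty parameter is small enough, and that all sub-problems are solved exactly. Nonlinear $g$ and inexact sub-problems are posed there as open problems.

\subsubsection{Necessity of a Selection Rule}
Consider $n=2$, $\omega=1$, $g\equiv1$ and
\begin{align}
f(x)=\tfrac14\|x\|^4-\|x\|^2,\qquad c(x)=[x_1\ \ x_2\ \ 1]\T.\label{eq:ring}
\end{align}
The minimizers of \eqref{eq:QPP} form the unit circle. Section~\ref{sec:ring} shows that the iterates of MALM are bounded but do not converge, however small the penalty parameters are. Hence \cite[Thm~1]{NK} can only be read as a statement on limit points, like the result of \cite{Conn} from which it is derived. To converge, the method needs a rule that selects among minimizers.

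\subsubsection{Necessity of a Penalty Threshold}
MALM is meant to work with penalty parameters $\rho\gg\omega$, because its sub-problems are then better scaled than \eqref{eq:QPP}. A theorem for sufficiently small $\rho$ does not tell whether any such value is admissible.

\subsection{Literature Review}

\subsubsection{Results on Limit Points}
MALM goes back to \cite{Shariff} for convex quadratic problems. For safeguarded augmented Lagrangian methods, nonlinear constraints and inexact sub-problems are treated in \cite{ABMS}. Composite objectives, which include \eqref{eq:QPP}, are treated in \cite{DJKM,DM}. Recent refinements are \cite{BDM,KK}. The global results of these works assert optimality or stationarity of limit points.

\subsubsection{Results on the Whole Sequence}
Convergence of non-convex multiplier methods is proved in \cite{BST,ENPT,LDWW}. The method of \cite{ENPT} is the closest to MALM, since it has the same type of perturbed multiplier update. These proofs use smoothness of the constraint map, a decrease proportional to the squared step, and the Kurdyka--\L{}ojasiewicz (KL) inequality. Without such an inequality, even gradient descent on a $C^\infty$ function can fail to converge \cite{AMA}.

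\subsubsection{Constant Penalty Parameters}
Linear rates near a solution are known under second-order conditions \cite{FS,HS,DM}. Our growth condition is the existence of a saddle point of the augmented Lagrangian in the sense of Rockafellar \cite{Rock}. Our contraction estimate is a sector bound of the kind used for gradient methods in \cite{LRP}. Related oscillations of subgradient methods appear in \cite{GTD}.

\subsubsection{Tikhonov Selection and Genericity}
It is classical that a vanishing Tikhonov term selects among \textit{global} minimizers \cite{Attouch}, and that almost every point has a unique nearest point in a given closed set \cite{Erdos}. We build on both facts. For semi-algebraic data we count dimensions in the manner of \cite{DIL}, where the problem itself is perturbed generically.

\subsection{Challenges}
A continuous function can have infinitely many sets of local minimizers, of arbitrary shape. A local solver may jump between them, and it guarantees no decrease that would control the length of a jump. The KL technique is therefore unavailable. We show instead that there are finitely many limit points, that they are strictly ordered, and that the iterates eventually cannot leave the lowest one.

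\subsection{Contributions}
We add to the sub-problems a vanishing Tikhonov term whose center we call the \textit{anchor} (Algorithm~\ref{alg}).

Our main result is Theorem~\ref{thm:main}. For almost every anchor it gives convergence of the primal-dual sequence to a local minimizer. Compared with \cite[Thm~1]{NK}, the data are only continuous, $g$ is arbitrary, the initial penalty parameter is arbitrary, and sub-problems are solved locally and inexactly. This settles both open problems of \cite{NK} for the anchored method, and \eqref{eq:ring} shows that the method must be changed for the conclusion to hold. We know of no earlier whole-sequence result for a multiplier method with local sub-problem solutions that covers all continuous, or even all $C^\infty$, problems.

Theorem~\ref{thm:stat} treats solvers that return only approximate critical points. For semi-algebraic $C^1$ data it gives convergence, at an R-linear rate when the parameters decrease geometrically.

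These two theorems let the penalty parameter tend to zero, as \cite[Alg.~1]{NK} does. Theorem~\ref{thm:const} keeps it constant and assumes global sub-problem solutions. For the original MALM, the multipliers converge on all problems with growth constant $\kappa$ if and only if
\[
\kappa\,(\omega+\rho)(\omega+2\rho)<\omega\,.
\]
For fixed $\kappa>0$ this allows $\rho$ of order $\sqrt\omega$. With a halved multiplier step, $\rho$ can be independent of $\omega$.

\subsection{Structure of the Paper}
The algorithm is derived in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:ex} contains counterexamples and applies the theory to the test problems of \cite{NK}.

\section{Derivation of the Anchored MALM}\label{sec:alg}

\subsection{Anchor and Damping}
Let $a\in\R^n$ be the anchor and $\tau\in(0,1]$ a damping factor. For penalty parameters $\rho_k>0$ put
\[
\sigma_k:=\omega+\rho_k\,,\quad \theta_k:=\rho_k/\sigma_k\,,\quad h(x):=\tfrac12\|x-a\|^2.
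\]
Given a weight $\gamma_k\geq0$, the $k$th sub-problem is to minimize
\begin{align}
\Psi_k(x):={}&f(x)-\lambda_{k-1}\T c(x)\notag\\
&+\frac{1}{2\sigma_k}\|c(x)+\omega\lambda_{k-1}\|^2+\gamma_k h(x)\label{eq:Psi}
\end{align}
over $\cB$. The multiplier update is
\begin{align}
\lambda_k:=\lambda_{k-1}-\frac{\tau}{\sigma_k}\big(c(x_k)+\omega\lambda_{k-1}\big)\,.\label{eq:update}
\end{align}

\subsection{The Repulsive Term}
Since $1/\omega-1/\sigma_k=\theta_k/\omega$, completing the square gives
\begin{align}
\Psi_k(x)={}&\Phi(x)+\gamma_kh(x)\notag\\
&-\frac{\theta_k}{2\omega}\|c(x)+\omega\lambda_{k-1}\|^2+\frac\omega2\|\lambda_{k-1}\|^2.\label{eq:identity}
\end{align}
With $w_k:=\tau\omega/\sigma_k\in(0,1)$, the update \eqref{eq:update} reads
\begin{align}
-\omega\lambda_k=(1-w_k)(-\omega\lambda_{k-1})+w_k\,c(x_k)\,.\label{eq:average}
\end{align}
Thus $-\omega\lambda_{k-1}$ is a running average of past values of $c$, and the third term of \eqref{eq:identity} rewards moving away from it. This causes the failure on \eqref{eq:ring}. The term has size $\cO(\rho_k)$, so we let the anchor term dominate it.

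\subsection{Inexact Sub-Problems}
Let $\delta_k\geq0$ be a tolerance. For $k\geq2$ the new iterate $x_k\in\cB$ must not be much worse than the warm start:
\begin{equation}
\Psi_k(x_k)\leq\Psi_k(x_{k-1})+\delta_k\,.\tag{DEC}\label{eq:DEC}
\end{equation}
In addition it must pass one of two tests. The first is local minimality with a radius $r\in(0,\infty]$ that does not depend on $k$:
\begin{equation}
\begin{gathered}
\Psi_k(x_k)\leq\Psi_k(y)+\delta_k\\
\text{for all } y\in\cB \text{ with } \|y-x_k\|<r\,.
\end{gathered}\tag{LOC}\label{eq:LOC}
\end{equation}
The second, for $C^1$ data, is approximate stationarity:
\begin{equation}
\begin{gathered}
\|\nabla\Psi_k(x_k)-\nabla g(x_k)\,\eta_k\|\leq\delta_k\\
\text{for some }\eta_k\geq0\text{ with }\eta_k\T g(x_k)=0\,.
\end{gathered}\tag{STAT}\label{eq:STAT}
\end{equation}
The anchor term dominates the repulsive term and the tolerance, and does not vanish abruptly, if
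\begin{equation}
\begin{gathered}
0<\gamma_k\to0\,,\qquad \sup\nolimits_k \gamma_{k-1}/\gamma_k<\infty\,,\\
\rho_k+\delta_k=o(\gamma_k)\,.
\end{gathered}\tag{PAR}\label{eq:PAR}
\end{equation}

\begin{algorithm}[tb]
\caption{Anchored MALM}\label{alg}
\begin{algorithmic}[1]
\Procedure{AnchoredMALM}{$f,c,g,\omega,a,\lambda_0,\tau$}
\For{$k=1,2,3,\dots$}
\State Choose $\rho_k>0$ and $\gamma_k,\delta_k\geq0$.
\State Find $x_k\in\cB$ with \eqref{eq:DEC} and with \eqref{eq:LOC} or \eqref{eq:STAT}.
\State Compute $\lambda_k$ from \eqref{eq:update}.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Practical Aspects}\label{sec:practical}
Condition \eqref{eq:PAR} holds for $\rho_k=\delta_k=\rho_0c_\rho^k$ and $\gamma_k=\sqrt{\rho_k}$, with any $\rho_0>0$ and $c_\rho\in(0,1)$. One can take for $a$ the initial guess plus a small random vector that has a density. Statements for almost every anchor then hold with probability one.

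If $f$ is bounded below on $\cB$ and $\gamma_k>0$, then $\Psi_k$ is coercive on $\cB$. It then has a minimizer, which passes \eqref{eq:DEC} and \eqref{eq:LOC}. The radius $r$ may be arbitrarily small and need not be known. However, certifying \eqref{eq:LOC} is in general a non-convex problem, whereas \eqref{eq:STAT} can be checked directly.

\subsection{Discussion}
For $\gamma_k=\delta_k=0$, $\tau=1$, $r=\infty$ and geometric $\rho_k$, Algorithm~\ref{alg} is \cite[Alg.~1]{NK} with its stopping test switched off. Unlike a proximal term, the anchor term has a fixed center. Because its weight vanishes, the limits below solve the given problem \eqref{eq:QPP}. Only the anchor is generic; the data are not perturbed.

\section{Convergence Analysis}\label{sec:conv}
We write $\cX$ for the set of limit points of $\{x_k\}$ and
\[
\Delta_k:=\frac{\theta_k}{2\omega}\|c(x_k)+\omega\lambda_{k-1}\|^2.
\]
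By \eqref{eq:identity}, every $y$ with $\Psi_k(x_k)\leq\Psi_k(y)+\delta_k$ satisfies
\begin{align}
\Phi(x_k)+\gamma_kh(x_k)\leq\Phi(y)+\gamma_kh(y)+\Delta_k+\delta_k\,.\label{eq:compare}
\end{align}

\subsection{Global Convergence for Continuous Data}
The first lemma bounds the multipliers. It also shows when boundedness of the iterates need not be assumed.

\begin{lemma}[Bounds]\label{lem:bounds}
(i) If $\{x_k\}$ is bounded, then $\{\lambda_k\}$ is bounded and $\Delta_k=\cO(\rho_k)$. If $x_k\to x^\star$ and $\sup_k\rho_k<\infty$, then $\lambda_k\to-c(x^\star)/\omega$.

(ii) Assume \eqref{eq:PAR} and \eqref{eq:DEC}. Let $f$ be bounded below on $\cB$, let $\gamma_k$ be non-increasing, and let $\sum_k(\rho_k+\delta_k)<\infty$. Then $\{x_k\}$ is bounded if $\Phi$ has bounded sublevel sets in $\cB$. It is also bounded if \eqref{eq:QPP} has a minimizer and \eqref{eq:LOC} holds with $r=\infty$.
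\end{lemma}
\noindent\textit{Proof:}
(i) By \eqref{eq:average}, $-\omega\lambda_k$ lies in the convex hull of $-\omega\lambda_0,c(x_1),\dots,c(x_k)$. This gives the first claim. The second follows from \eqref{eq:average} because $\inf_kw_k>0$.

(ii) Put $F_k:=\Phi(x_k)+\gamma_kh(x_k)-\inf_\cB f$ and $M_k:=\max\{\frac\omega2\|\lambda_0\|^2,F_1,\dots,F_k\}$. Both $\|c(x_k)\|$ and $\|\omega\lambda_{k-1}\|$ are at most $\sqrt{2\omega M_k}$, so $\Delta_k\leq4\theta_kM_k$. Taking $y=x_{k-1}$ in \eqref{eq:compare} gives $F_k\leq F_{k-1}+4\theta_kM_k+\delta_k$. Hence
\[
(1-4\theta_k)M_k\leq M_{k-1}+\delta_k\,.
\]
As $\theta_k$ and $\delta_k$ are summable, $M_k$ is bounded. So $\Phi(x_k)$ is bounded above, which settles the first case. Moreover $\Delta_k=\cO(\rho_k)=o(\gamma_k)$. In the second case, \eqref{eq:compare} with a minimizer $y$ therefore yields $h(x_k)\leq h(y)+o(1)$. \QED

The next lemma takes the place of the KL argument.

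\begin{lemma}[Trapping]\label{lem:trap}
Assume \eqref{eq:PAR} and \eqref{eq:DEC}, and let $\{x_k\}$ be bounded. Suppose that
\begin{enumerate}
\item[(a)] $\cX$ is finite and $x\mapsto(\Phi(x),h(x))$ is injective on $\cX$;
\item[(b)] $\Phi(x_k)=\Phi(\bar x)+o(\gamma_k)$ along every subsequence that converges to a point $\bar x$.
\end{enumerate}
Then $\{x_k\}$ converges.
\end{lemma}
\noindent\textit{Proof:}
Let $\bar x\in\cX$ have the lexicographically least pair $(\Phi,h)$. Take an open ball around $\bar x$ whose closure contains no other point of $\cX$. If $\{x_k\}$ does not converge, it leaves this ball infinitely often. So along some sequence of indices, $x_{k-1}\to\bar x$ and $x_k\to\bar y\neq\bar x$.

Apply \eqref{eq:compare} with $y=x_{k-1}$, where $\Delta_k+\delta_k=o(\gamma_k)$ by Lemma~\ref{lem:bounds}(i). In the limit $\Phi(\bar y)\leq\Phi(\bar x)$, and equality follows from the choice of $\bar x$. By (b) and \eqref{eq:PAR},
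\[
\Phi(x_k)-\Phi(x_{k-1})=o(\gamma_k)+o(\gamma_{k-1})=o(\gamma_k)\,.
\]
Dividing \eqref{eq:compare} by $\gamma_k$ now gives $h(\bar y)\leq h(\bar x)$. This contradicts (a) and the choice of $\bar x$. \QED

\begin{theorem}[Global Convergence]\label{thm:main}
Let $f,c,g$ be continuous. There is a Lebesgue null set $\cN\subset\R^n$, depending only on $f,c,g,\omega$, with the following property. Let $a\notin\cN$, assume \eqref{eq:PAR}, and let the iterates be bounded and satisfy \eqref{eq:DEC} and \eqref{eq:LOC}. Then
\[
x_k\to x^\star,\qquad \lambda_k\to-c(x^\star)/\omega\,,
\]
where $x^\star$ minimizes $\Phi$ over $\{y\in\cB\mid\|y-x^\star\|<r\}$. Moreover, $\Phi(x_k)-\Phi(x^\star)=o(\gamma_k)$.
\end{theorem}
\noindent\textit{Proof:}
\textit{Step 1: the set $\cN$.} Let $S$ be non-empty and closed, with distance function $d_S$. By Rademacher's theorem, $d_S^2$ is differentiable at almost every $a$. If $x\in S$ is nearest to such an $a$, then $b\mapsto\|b-x\|^2-d_S^2(b)$ has a minimum at $a$, so $x=a-\frac12\nabla d_S^2(a)$. Thus almost every $a$ has a unique nearest point in $S$.

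For each closed ball $U$ with rational center and radius that meets $\cB$, let $S_U$ be the compact set of minimizers of $\Phi$ over $\cB\cap U$. Let $\cN$ consist of all points that have more than one nearest point in $S_U\cup S_{U'}$ for some pair $U,U'$. There are countably many pairs, so $\cN$ is a null set.

\textit{Step 2: limit points.} Let $x_k\to\bar x$ along a subsequence. Then $\bar x\in\cB$. Let $y\in\cB$ with $\|y-\bar x\|<r$. By \eqref{eq:LOC}, inequality \eqref{eq:compare} holds for all large $k$ of the subsequence, and $\Delta_k+\delta_k=o(\gamma_k)$. In the limit,
\begin{align}
\Phi(\bar x)\leq\Phi(y)\,.\label{eq:first}
\end{align}
Since $y$ was arbitrary, $\Phi(x_k)\geq\Phi(\bar x)$ for all large $k$ of the subsequence. If $\Phi(y)=\Phi(\bar x)$, then \eqref{eq:compare} therefore gives
\[
0\leq\frac{\Phi(x_k)-\Phi(\bar x)}{\gamma_k}\leq h(y)-h(\bar x)+o(1)\,.
\]
The choice $y=\bar x$ proves condition (b) of Lemma~\ref{lem:trap}. For general $y$ as above we obtain
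\begin{align}
\Phi(y)=\Phi(\bar x)\ \Longrightarrow\ h(\bar x)\leq h(y)\,.\label{eq:second}
\end{align}

\textit{Step 3: separation.} Let $\bar x,\bar y\in\cX$. Choose rational balls $U\ni\bar x$ and $U'\ni\bar y$ of diameter less than $r$. By \eqref{eq:first} and \eqref{eq:second}, $\bar x$ is a point of $S_U$ nearest to $a$, and $\bar y$ is a point of $S_{U'}$ nearest to $a$. If $h(\bar x)=h(\bar y)$, both are nearest to $a$ in $S_U\cup S_{U'}$, and so $\bar x=\bar y$. Hence $h$ is injective on $\cX$.

Suppose $\|\bar x-\bar y\|<r$. Applying \eqref{eq:first} at both points gives $\Phi(\bar x)=\Phi(\bar y)$. Applying \eqref{eq:second} at both points then gives $h(\bar x)=h(\bar y)$, so $\bar x=\bar y$. Distinct points of the bounded set $\cX$ are thus at least $r$ apart, and $\cX$ is finite. This proves condition (a).

Lemma~\ref{lem:trap} yields $x_k\to x^\star$. The remaining claims follow from Step~2 and Lemma~\ref{lem:bounds}(i). \QED

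The limit is a global minimizer if $r=\infty$. For $C^1$ data it is a critical point if $g$ is affine or satisfies MFCQ there. Section~\ref{sec:ex} shows that $\cN$ cannot always be taken empty, and that $r$ cannot be replaced by radii that tend to zero.

\subsection{Global Convergence with First-Order Solvers}
We now replace \eqref{eq:LOC} by \eqref{eq:STAT}. We use the following facts on semi-algebraic sets \cite{vdD,BCR}.
\begin{itemize}
\item Each admits a finite cylindrical decomposition into $C^1$ cells.
\item If all fibers of a projection have dimension $d$, then the set has the dimension of its image plus $d$.
\item $\dim(\overline A\setminus A)<\dim A$ for $A\neq\emptyset$.
\item A semi-algebraic function of $t$ that tends to $0$ as $t\downarrow0$ is $\cO(t^\alpha)$ for some $\alpha>0$.
\end{itemize}
Part (i) below is the usual kind of statement on limit points. We record it because it covers the original MALM.

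\begin{theorem}[First-Order Solvers]\label{thm:stat}
Let $f,c,g$ be $C^1$, and let the iterates be bounded and satisfy \eqref{eq:STAT}.

(i) Let $\rho_k,\gamma_k,\delta_k\to0$, where $\gamma_k=0$ is allowed. Then $\nabla\Phi(x_k)-\nabla g(x_k)\eta_k\to0$. A limit point is critical if $g$ is affine or satisfies MFCQ there.

(ii) Let $f,c,g$ also be semi-algebraic, and assume \eqref{eq:PAR} and \eqref{eq:DEC}. For all $a$ outside a null set that depends only on $f,c,g,\omega$, the sequence $(x_k,\lambda_k)$ converges. For the limit $x^\star$ and some $\alpha>0$,
\[
\|x_k-x^\star\|=\cO\big((\gamma_k+(\rho_k+\delta_k)/\gamma_k)^\alpha\big)\,.
\]
\end{theorem}
\noindent\textit{Proof:}
(i) By \eqref{eq:identity}, \eqref{eq:STAT} and Lemma~\ref{lem:bounds}(i),
\begin{align}
v_k&:=\nabla\Phi(x_k)+\gamma_k(x_k-a)-\nabla g(x_k)\eta_k\notag\\
&\phantom{:}=\cO(\rho_k+\delta_k)\,.\label{eq:vk}
\end{align}
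Along a convergent subsequence, $\eta_k$ is eventually supported on the constraints that are active at the limit. If $g$ is affine, their gradients generate a fixed closed cone. Under MFCQ, $\eta_k$ is bounded. In both cases we can pass to the limit.

(ii) It suffices to find a null set for each $R\in\N$ that works for all runs in $\cB_R:=\{x\in\cB\mid\|x\|\leq R\}$.

\textit{Step 1: branches of critical points.} Let $E(x)$ be the span of the vectors $\nabla g_l(x)$ with $g_l(x)=0$. Let $W$ be the semi-algebraic set of all $(\gamma,b,x)\in(0,\infty)\times\R^n\times\cB_R$ with
\[
\nabla\Phi(x)+\gamma(x-b)\in E(x)\,.
\]
If $\xi$ is a $C^1$ map from an open set into $\cB$, then $g_l\circ\xi\geq0$ has zero derivative wherever it vanishes. Hence
\begin{align}
\operatorname{range}(\mathrm{D}\xi)\perp E(\xi)\,.\label{eq:orth}
\end{align}
On a $d$-dimensional cell of $\cB_R$ we thus have $\dim E(x)\leq n-d$. For fixed $(\gamma,x)$ the admissible $b$ form a translate of $E(x)$. Therefore $\dim W\leq n+1$.

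Take a cylindrical decomposition compatible with $W$. Let $Z$ be the set of all $(\gamma,b)$ with $\gamma>0$ that lie in no open cell of $\R^{1+n}$, so $\dim Z\leq n$. Over each open cell, the dimension bound forces $W$ to be a finite disjoint union of graphs of $C^1$ maps $\xi_i(\gamma,b)$. Put
\[
V_i(\gamma,b):=\Phi(\xi_i)+\tfrac\gamma2\|\xi_i-b\|^2.
\]
By \eqref{eq:orth} and the definition of $W$,
\begin{align}
\partial_\gamma V_i=\tfrac12\|\xi_i-b\|^2,\qquad\nabla_bV_i=\gamma(b-\xi_i)\,.\label{eq:envelope}
\end{align}
For $i\neq j$ we get $\nabla_b(V_i-V_j)\neq0$. So the sets $\{V_i=V_j\}$ have dimension at most $n$. We add them to $Z$.

\textit{Step 2: choice of the anchor.} Neither $Z$ nor $W$ meets $\{\gamma=0\}$. Hence $\{b\mid(0,b)\in\overline Z\}$ has dimension less than $n$, and $W_0:=\{(b,x)\mid(0,b,x)\in\overline W\}$ has dimension at most $n$. For almost every $a$ we therefore have $(0,a)\notin\overline Z$, and the fiber of $W_0$ over $a$ is finite. Fix such an $a$.

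For small $t>0$, the convex set
\[
Q_t:=\{(\gamma,b)\mid\gamma>0,\ \gamma+\|b-a\|\leq t\}
\]
misses $Z$. So it lies in one open cell, and each $V_i-V_j$ with $i\neq j$ has a constant non-zero sign on it. The set $\bigcap_{t}\overline{\xi_i(Q_t)}$ is a nested intersection of non-empty compact connected sets, so it is non-empty and connected. It lies in the finite fiber and is thus a single point $z_i$. Consequently $\sup_{Q_t}\|\xi_i-z_i\|\to0$ as $t\downarrow0$. This supremum is semi-algebraic in $t$, so for some $\alpha>0$
\begin{align}
\sup\nolimits_{Q_t}\|\xi_i-z_i\|=\cO(t^\alpha)\,.\label{eq:holder}
\end{align}

\textit{Step 3: values on the branches.} We have $V_i(\gamma,a)\to\Phi(z_i)$ as $\gamma\downarrow0$. Integrate \eqref{eq:envelope}, first in $\gamma$ and then in $b$. As $(\gamma,b)\to(0,a)$, this gives
\begin{align}
V_i(\gamma,b)&=\Phi(z_i)+\gamma h(z_i)+o(\gamma)\,,\label{eq:expansion}\\
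\Phi(\xi_i(\gamma,b))&=\Phi(z_i)+o(\gamma)\,.\label{eq:flat}
\end{align}
Let $z:=z_i-z_j\neq0$, with indices ordered so that $G:=(V_i-V_j)/\gamma>0$. By \eqref{eq:envelope}, $\nabla_bG=\xi_j-\xi_i\to-z$. So there is an $s>0$ such that, for all small $\gamma$,
\[
0<G(\gamma,a+sz)\leq G(\gamma,a)-\tfrac s2\|z\|^2.
\]
Thus $G(\gamma,a)$ does not tend to $0$. By \eqref{eq:expansion}, the pair $(\Phi,h)$ takes different values at $z_i$ and $z_j$.

\textit{Step 4: the iterates.} Put $b_k:=a+v_k/\gamma_k$. By \eqref{eq:vk} and \eqref{eq:PAR}, we have $(\gamma_k,b_k,x_k)\in W$ and $b_k\to a$. So for large $k$, $x_k=\xi_{i_k}(\gamma_k,b_k)$ with some index $i_k$. Hence $\cX$ is contained in the finite set of the points $z_i$, and $z_{i_k}=\bar x$ eventually along any subsequence that converges to $\bar x$. Step~3 now gives conditions (a) and (b) of Lemma~\ref{lem:trap}. The rate follows from \eqref{eq:holder}, and convergence of $\lambda_k$ from Lemma~\ref{lem:bounds}(i). \QED

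With the parameters of Section~\ref{sec:practical}, the rate in (ii) is R-linear, even if the limit is degenerate or not isolated.

\subsection{Global Convergence with a Constant Penalty}
Now let $\rho_k\equiv\rho$ and $\sigma:=\omega+\rho$. We say that \eqref{eq:QPP} has \textit{growth constant} $\kappa\in[0,1/\omega)$ if, for some $x^\star\in\cB$ and all $x\in\cB$,
\begin{equation}
\Phi(x)\geq\Phi(x^\star)+\tfrac12\big(\tfrac1\omega-\kappa\big)\|c(x)-c(x^\star)\|^2.\tag{QG}\label{eq:QG}
\end{equation}
Then $c$ is constant on the set $S$ of global minimizers. So \eqref{eq:QG} holds for every $x^\star\in S$, and $\lambda^\star:=-c(x^\star)/\omega$ is unique. With $u:=c(x)-c(x^\star)$, an equivalent form is
\begin{align}
f(x)-f(x^\star)-u\T\lambda^\star+\tfrac\kappa2\|u\|^2\geq0\,.\label{eq:saddle}
\end{align}

\begin{theorem}[Sharp Penalty Threshold]\label{thm:const}
Assume \eqref{eq:QG}, and \eqref{eq:LOC} with $r=\infty$. Suppose that
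\begin{align}
\kappa\sigma+\frac{2\tau\rho}{2\sigma-\tau\omega}<1\,.\label{eq:threshold}
\end{align}
Then
\[
q:=\max\Big\{1-\frac{\tau\omega}{\sigma},\ \frac\tau\sigma\Big(\omega+\frac{2\rho}{1-\kappa\sigma}\Big)-1\Big\}<1\,,
\]
and the following hold for every $\lambda_0$.

(i) If $\gamma_k=\delta_k=0$, then $\|\lambda_k-\lambda^\star\|\leq q\|\lambda_{k-1}-\lambda^\star\|$ and $\Phi(x_k)-\min_\cB\Phi=\cO(q^{2k})$.

(ii) Let $0<\gamma_k\to0$, $\limsup_k\gamma_{k-1}/\gamma_k<q^{-2}$ and $\delta_k=o(\gamma_k)$. Then $\|\lambda_k-\lambda^\star\|=o(\sqrt{\gamma_k})$. For almost every $a$, $x_k$ converges to the point of $S$ nearest to $a$.

Conversely, if \eqref{eq:threshold} fails, there is a problem with analytic $f,c$, affine $g$ and growth constant $\kappa$ on which the iteration of (i) has a run of period two.
\end{theorem}
\noindent\textit{Proof:}
Put $\beta:=1-\kappa\sigma$. Condition \eqref{eq:threshold} says that $\beta>0$ and $\tau(\omega+2\rho/\beta)<2\sigma$. Hence $q<1$. Let $x^\star$ be a point of $S$ nearest to $a$, and put
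\begin{gather*}
e_k:=\lambda_k-\lambda^\star,\qquad u_k:=c(x_k)-c(x^\star)\,,\\
\zeta_k:=\delta_k+\gamma_k\max\{0,\,h(x^\star)-h(x_k)\}\,.
\end{gather*}
Then $c(x_k)+\omega\lambda_{k-1}=u_k+\omega e_{k-1}$. Inserting \eqref{eq:identity} and \eqref{eq:QG} into $\Psi_k(x_k)\leq\Psi_k(x^\star)+\delta_k$ gives
\[
\beta\|u_k\|^2-2\rho\,u_k\T e_{k-1}\leq2\sigma\zeta_k\,.
\]
Completing the square, we find
\[
\|u_k-\tfrac\rho\beta e_{k-1}\|\leq\tfrac\rho\beta\|e_{k-1}\|+\sqrt{2\sigma\zeta_k/\beta}\,.
\]
The update \eqref{eq:update} can be written as
\[
e_k=\big(1-\tfrac\tau\sigma(\omega+\tfrac\rho\beta)\big)e_{k-1}-\tfrac\tau\sigma\big(u_k-\tfrac\rho\beta e_{k-1}\big)\,.
\]
Since $|1-\frac\tau\sigma(\omega+\frac\rho\beta)|+\frac{\tau\rho}{\sigma\beta}=q$, it follows that
\begin{align}
\|e_k\|\leq q\|e_{k-1}\|+\tau\sqrt{2\zeta_k/(\sigma\beta)}\,.\label{eq:contract}
\end{align}
By \eqref{eq:update}, $\Delta_k$ is a constant multiple of $\|e_k-e_{k-1}\|^2$. Part (i) now follows from \eqref{eq:contract} and from \eqref{eq:compare} with $y=x^\star$.

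For (ii), divide \eqref{eq:contract} by $\sqrt{\gamma_k}$. For large $k$, the numbers $s_k:=\|e_k\|/\sqrt{\gamma_k}$ satisfy
\begin{align}
s_k\leq q's_{k-1}+C\sqrt{\zeta_k/\gamma_k}\label{eq:scaled}
\end{align}
with constants $q'<1$ and $C$. We use this twice. First, $\zeta_k=\cO(\gamma_k)$ because $h\geq0$. So $s_k$ is bounded and $\Delta_k=\cO(\gamma_k)$. By \eqref{eq:compare} with $y=x^\star$, the sequence $\{x_k\}$ is bounded and $\cX\subset S$. Therefore $\liminf_kh(x_k)\geq h(x^\star)$, which means $\zeta_k=o(\gamma_k)$.

Now \eqref{eq:scaled} gives $s_k\to0$, so $\Delta_k=o(\gamma_k)$. Then \eqref{eq:compare} gives $\limsup_kh(x_k)\leq h(x^\star)$. Every limit point is thus a point of $S$ nearest to $a$. For almost every $a$ there is only one.

The converse is proved in Section~\ref{sec:cycle}. \QED

For the original step $\tau=1$, condition \eqref{eq:threshold} reads $\kappa(\omega+\rho)(\omega+2\rho)<\omega$. For fixed $\kappa>0$ and $\omega\to0$, the bound on $\rho$ is asymptotic to $\sqrt{\omega/(2\kappa)}$. For $\tau=1/2$ it suffices that $\kappa(\omega+\rho)\leq1/2$. A large ratio $\rho/\omega$ does have a price, since $q\geq1-\tau\omega/\sigma$.

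These bounds are useful when $\kappa$ does not grow as $\omega\to0$. This is so for inconsistencies of order $\omega$ under a second-order condition, whatever the rank of $\nabla c$.

\begin{proposition}[Uniform Growth Constant]\label{prop:uniform}
Let $f,\bar c,g$ be $C^2$, let $\cB$ lie in a closed ball $U$, and let $\bar x$ be the only minimizer of $f$ over $\{x\in\cB\mid\bar c(x)=0\}$. Let $g$ satisfy MFCQ at $\bar x$. Suppose that $\bar x$ has Karush--Kuhn--Tucker multipliers $(\lambda,\eta)$, and that for each such pair $H:=\nabla^2(f-\lambda\T\bar c-\eta\T g)(\bar x)$ is positive definite on
\[
\{d\mid\nabla\bar c(\bar x)\T d=0,\ \nabla g_l(\bar x)\T d=0\text{ if }\eta_l>0\}\,.
\]
Then for each $K>0$ there are $\kappa,\bar\omega>0$ such that \eqref{eq:QG} holds whenever $\omega\leq\bar\omega$ and $\|c-\bar c\|_{C^2(U)}\leq K\omega$.
\end{proposition}
\noindent\textit{Proof:}
Second-order sufficiency makes $\bar x$ a local minimizer of $f+C\|\bar c\|$ over $\cB$ for large $C$ \cite{HM}. By compactness and uniqueness of $\bar x$, it is a global one after increasing $C$.

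Suppose the claim is false. By \eqref{eq:saddle} there are $\omega_j\to0$, maps $c_j$ with $\|c_j-\bar c\|_{C^2(U)}\leq K\omega_j$, minimizers $x_j$ of the corresponding problems \eqref{eq:QPP}, and $y_j\in\cB$ such that
\begin{align}
f(y_j)-f(x_j)-u_j\T\lambda_j+\tfrac j2\|u_j\|^2<0\,.\label{eq:violate}
\end{align}
Here $\lambda_j:=-c_j(x_j)/\omega_j$ and $u_j:=c_j(y_j)-c_j(x_j)$. Compare $x_j$ with $\bar x$ in \eqref{eq:QPP} and use $f(x_j)\geq f(\bar x)-C\|\bar c(x_j)\|$. This gives
\[
\tfrac12\|\lambda_j\|^2\leq C\|\lambda_j\|+CK+\tfrac12K^2.
\]
So $\lambda_j$ is bounded, $\bar c(x_j)\to0$ and $\limsup_jf(x_j)\leq f(\bar x)$. Hence $x_j\to\bar x$. By \eqref{eq:violate}, $u_j\to0$ and $\limsup_jf(y_j)\leq f(\bar x)$, so also $y_j\to\bar x$.

By MFCQ, the points $x_j$ have bounded multipliers $\eta_j$ for large $j$. Put $t_j:=\|y_j-x_j\|>0$. Along a subsequence, $(\lambda_j,\eta_j)$ tends to a multiplier pair $(\lambda,\eta)$ of $\bar x$, and $(y_j-x_j)/t_j\to d$. A Taylor expansion of $f-\lambda_j\T c_j-\eta_j\T g$ at $x_j$ turns \eqref{eq:violate} into
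\[
\eta_j\T g(y_j)+\tfrac j2\|u_j\|^2+\tfrac12t_j^2\big(d\T Hd+o(1)\big)<0\,.
\]
The first two terms are non-negative. So $d\T Hd\leq0$, and both terms are $\cO(t_j^2)$. Then $u_j=o(t_j)$, which gives $\nabla\bar c(\bar x)\T d=0$. If $\eta_l>0$, then eventually $g_l(x_j)=0$ and $g_l(y_j)=\cO(t_j^2)$, which gives $\nabla g_l(\bar x)\T d=0$. As $\|d\|=1$, this contradicts the assumption on $H$. \QED

\section{Examples}\label{sec:ex}
All examples are treated analytically.

\subsection{A Circle of Minimizers}\label{sec:ring}
\subsubsection{Setting}
Take the instance \eqref{eq:ring} with any $\lambda_0$, any $\tau$ and any bounded sequence $\rho_k>0$. Let $a=0$ and $0\leq\gamma_k\to0$, which includes the original MALM. Let $x_k$ be any local minimizer of $\Psi_k$.

\subsubsection{Result}
Let $\mu_k$ consist of the first two components of $\lambda_k$, and put $\nu_k:=1+\theta_k-\gamma_k$. Up to a constant,
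\[
\Psi_k(x)=\tfrac14\|x\|^4-\tfrac12\nu_k\|x\|^2-\theta_k\mu_{k-1}\T x\,.
\]
The Hessian $(\|x_k\|^2-\nu_k)I+2x_kx_k\T$ is positive semi-definite, so $\|x_k\|^2\geq\nu_k$. Stationarity reads $(\|x_k\|^2-\nu_k)x_k=\theta_k\mu_{k-1}$. Hence $\mu_{k-1}\T x_k\geq0$ and $\|x_k\|\leq\max\{2,\|\mu_{k-1}\|\}$. By \eqref{eq:average} and induction, all $x_k$ and $\mu_k$ have norm at most $\max\{2,\|\mu_0\|\}$.

Suppose $x_k\to\bar x$. Then $\|\bar x\|\geq1$, and $\mu_k\to-\bar x$ by Lemma~\ref{lem:bounds}(i). This contradicts $\mu_{k-1}\T x_k\geq0$. So the original MALM does not converge here, and the anchor $a=0$ must belong to $\cN$.

\subsection{Local Minimizers without a Common Radius}
\subsubsection{Setting}
Let $\cB=[-1,1]$, $c\equiv0$ and $\lambda_0=0$. Let $f(x)=e^{-s}(2+\sin4s)$ with $s=1/(1-x^2)$ for $|x|<1$, and $f(x)=0$ otherwise. This function is $C^\infty$. Fix any anchor and any $\gamma_k\to0$.

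\subsubsection{Result}
There are strict local minimizers $y_j$ of $f$ with $(-1)^jy_j\to1$ and strictly decreasing values. Choose closed intervals $I_j\subset\cB$, centered at $y_j$, on which $y_j$ is the only minimizer. For fixed $j$ and $k\to\infty$, the minimizers of $\Psi_k=f+\gamma_kh$ over $I_j$ tend to $y_j$, and eventually $\min_{I_j}\Psi_k<\min_{I_{j-1}}\Psi_k$.

Let $x_k$ minimize $\Psi_k$ over $I_{j(k)}$, where $j(k)\to\infty$ in unit steps and slowly enough. For large $k$, the point $x_k$ then passes \eqref{eq:DEC} and \eqref{eq:STAT} with $\delta_k=0$. It also passes \eqref{eq:LOC} with any prescribed radii $r_k\to0$. Yet both $1$ and $-1$ are limit points. Thus the common radius cannot be dropped from Theorem~\ref{thm:main}, and $C^\infty$ data would not suffice in Theorem~\ref{thm:stat}(ii).

\subsection{Sharpness of the Penalty Threshold}\label{sec:cycle}
\subsubsection{Setting}
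Suppose \eqref{eq:threshold} fails. Decreasing $\kappa$ strengthens \eqref{eq:QG}, so we may assume that \eqref{eq:threshold} fails with $\beta=1-\kappa\sigma>0$. Let $\cB=[-\pi/2,\pi/2]$ and
\[
c(x)=[\sin^3x\ \ \sin2x]\T,\qquad f(x)=-\tfrac\kappa2\|c(x)\|^2.
\]
Then \eqref{eq:QG} holds with $x^\star=0$. Let $\gamma_k=\delta_k=0$ and $\lambda_0=\ell v$, where $v:=[1\ \ 0]\T$ and $\ell:=\tau/(2\sigma-\tau\omega)$.

\subsubsection{Result}
Up to a constant, $\Psi_1=\frac{\beta}{2\sigma}\|c-tv\|^2$ with $t:=\rho\ell/\beta$. The failure of \eqref{eq:threshold} means $t\geq1/2$. With $s:=|\sin x|$ we have
\[
\|c\|^2-|c_1|=s^2(1-s)(4+3s-s^2-s^3)\geq0\,.
\]
Therefore
\[
\|c-tv\|^2-\|v-tv\|^2\geq(2t-1)(1-c_1)\geq0\,.
\]
Since $c(\pi/2)=v$, the point $x_1=\pi/2$ minimizes $\Psi_1$. It is the only minimizer if $t>1/2$. The update gives $\lambda_1=-\lambda_0$. As $c$ is odd, the iterates can alternate between $\pm\pi/2$ forever. This completes the proof of Theorem~\ref{thm:const}.

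If $t>1/2$ and $\cB$ is replaced by $\{0,\pm\pi/2\}$, the cycle persists for all sufficiently small $\gamma_k,\delta_k$. So the anchor does not move the threshold.

\subsubsection{Larger Inconsistencies}
The order $\omega$ in Proposition~\ref{prop:uniform} cannot be improved. Take $\cB=[-1,1]$, $f\equiv0$ and $c(x)=[x\ \ \varepsilon-x^2/2]\T$ with $0<\varepsilon<1$. The case $\varepsilon=0$ serves as $\bar c$. The minimizer is $x^\star=0$, and letting $x\to0$ in \eqref{eq:saddle} forces $\kappa\geq\varepsilon/\omega$.

\subsection{The Test Problems of Neuenhofen and Kerrigan}
\subsubsection{Circle Problem}
Here $f(x)=-x_1$, $c_{1,2}(x)=(x_1\pm\varepsilon)^2+x_2^2-2$ and $\cB=\{0\leq x_1\leq x_2\}$. In the variables $x_1$ and $s=\|x\|^2$, the maps $f,c$ are affine and $\cB$ becomes the convex set $\{x_1\geq0,\ s\geq2x_1^2\}$. The first-order condition in these variables is \eqref{eq:saddle} with $\kappa=0$. The function $\Phi$ is coercive, and its minimizer is unique because $f$ and $c$ determine $x\in\cB$.

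By Theorem~\ref{thm:const}(i), the original MALM with global sub-problem solutions converges for all $\varepsilon$, all $\omega>0$ and every constant $\rho>0$. The multiplier error contracts at least by the factor $\rho/(\omega+\rho)$ from the first iteration on.

\subsubsection{Optimal Control Problem}
The integral penalty discretization in \cite{NK} has polynomial data and box constraints, so all iterates are bounded. Theorems~\ref{thm:main} and~\ref{thm:stat} apply on every mesh. They still apply after adding non-convex polynomial path constraints, which \cite[Thm~1]{NK} excludes.

\section{Conclusions}
The sub-problems of MALM contain a term that repels the iterates from their past, and this can prevent convergence. A vanishing Tikhonov term with a generic center restores convergence of bounded iterates for all continuous problems, with non-convex inequality constraints and inexact local sub-problem solutions. Under quadratic growth we have also found the exact range of admissible constant penalty parameters.

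The result for constant penalties relies on global sub-problem solutions. A sharp threshold for local solvers remains open, as does the effect of the anchor on the number of inner iterations.

\begin{thebibliography}{99}

\bibitem{NK} M.~P. Neuenhofen and E.~C. Kerrigan, ``Solving problems with inconsistent constraints with a modified augmented Lagrangian method,'' arXiv:2012.10673, 2020.

\bibitem{Conn} A.~R. Conn, N.~Gould, A.~Sartenaer, and Ph.~L. Toint, ``Convergence properties of an augmented Lagrangian algorithm for optimization with a combination of general equality and linear constraints,'' \emph{SIAM J. Optim.}, vol.~6, 1996.

\bibitem{Shariff} M.~H.~B.~M. Shariff and J.~R. Dormand, ``A modified augmented Lagrangian method for a class of constrained problems,'' \emph{J. Comput. Appl. Math.}, vol.~151, 2003.

\bibitem{ABMS} R.~Andreani, E.~G. Birgin, J.~M. Mart\'inez, and M.~L. Schuverdt, ``On augmented Lagrangian methods with general lower-level constraints,'' \emph{SIAM J. Optim.}, vol.~18, 2007.

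\bibitem{DJKM} A.~De~Marchi, X.~Jia, C.~Kanzow, and P.~Mehlitz, ``Constrained composite optimization and augmented Lagrangian methods,'' arXiv:2203.05276, 2022.

\bibitem{DM} A.~De~Marchi and P.~Mehlitz, ``Local properties and augmented Lagrangians in fully nonconvex composite optimization,'' arXiv:2309.01980, 2023.

\bibitem{BDM} E.~G. Birgin, A.~De~Marchi, and P.~Mehlitz, ``Elastically safeguarded augmented Lagrangian methods,'' arXiv:2607.02697, 2026.

\bibitem{KK} C.~Kanzow and J.~Kr\"uger, ``Convergence of the safeguarded augmented Lagrangian method under the Polyak--\L{}ojasiewicz constraint qualification for constrained composite optimization,'' arXiv:2606.25567, 2026.

\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, ``Nonconvex Lagrangian-based optimization: Monitoring schemes and global convergence,'' arXiv:1801.03013, 2018.

\bibitem{ENPT} L.~El~Bourkhissi, I.~Necoara, P.~Patrinos, and Q.~Tran-Dinh, ``Complexity of linearized perturbed augmented Lagrangian methods for nonsmooth nonconvex optimization with nonlinear equality constraints,'' arXiv:2503.01056, 2025.

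\bibitem{LDWW} B.~Liu, K.~Deng, Z.~Wang, and Z.~Wen, ``A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates,'' arXiv:2608.19847, 2026.

\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, 2005.

\bibitem{FS} D.~Fern\'andez and M.~V. Solodov, ``Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition,'' \emph{SIAM J. Optim.}, vol.~22, 2012.

\bibitem{HS} N.~T.~V. Hang and E.~Sarabi, ``Convergence of augmented Lagrangian methods for composite optimization problems,'' arXiv:2307.15627, 2023.

\bibitem{Rock} R.~T. Rockafellar, ``Augmented Lagrange multiplier functions and duality in nonconvex programming,'' \emph{SIAM J. Control}, vol.~12, 1974.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~26, 2016.

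\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, ``Optimal first-order methods for convex functions with a quadratic upper bound,'' arXiv preprint, 2022.

\bibitem{Attouch} H.~Attouch, ``Viscosity solutions of minimization problems,'' \emph{SIAM J. Optim.}, vol.~6, 1996.

\bibitem{Erdos} P.~Erd\H{o}s, ``Some remarks on the measurability of certain sets,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, 1945.

\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, ``Generic minimizing behavior in semi-algebraic optimization,'' arXiv:1504.07694, 2015.

\bibitem{vdD} L.~van~den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{HM} S.-P. Han and O.~L. Mangasarian, ``Exact penalty functions in nonlinear programming,'' \emph{Math. Program.}, vol.~17, 1979.

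\end{thebibliography}

\end{document}
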